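# Return of synchronous spiking under strong high-frequency stimulation in a mean-field model of excitatory and inhibitory quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amplitude at which high-frequency stimulation ceases to suppress collective oscillations is determined for the exact mean-field equations of an excitatory and an inhibitory population of quadratic integrate-and-fire neurons. The network has instantaneous synapses, Lorentzian heterogeneity, recurrent inhibition and no recurrent excitation. A charge-balanced current of amplitude $a$ and frequency $\omega$ is applied to the inhibitory population. For a fixed network and waveform and large $\omega$, we prove that all solutions converge to one entrained state if $A_0\omega\le a\le(C_*-o(1))\omega^{7/4}$, where $A_0$ is a constant and $C_*$ is explicit. Both the exponent $7/4$ and $C_*$ are sharp: just above this bound there are intervals of amplitudes with stable subharmonic volleys of inhibitory spikes. For a sinusoidal current, the entrained state remains linearly stable much longer, up to $a\approx0.32\,\omega^2$, where it becomes unstable at half the stimulation frequency.

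## I. INTRODUCTION

Excessive neuronal synchrony accompanies Parkinson's disease [1], and high-frequency (HF) deep brain stimulation is an established treatment [2]. Stimulation can also entrain rhythms, for example at half its own frequency [3]. It is therefore useful to know both ends of the range of amplitudes that suppress oscillations.

Networks of quadratic integrate-and-fire (QIF) neurons suit this problem because they obey exact mean-field equations in the infinite-size limit [4,5]. A single unforced population with instantaneous synapses has no limit cycle (see the Dulac argument in Ref. [6]). Periodic forcing of these equations and their extensions produces resonance, locking and chaos [5,7–9]. Those studies are largely numerical and concern forcing frequencies comparable to or below that of the network.

The closest work is by Pyragas, Fedaravičius and Pyragienė [10]. They applied the current $a\cos\omega t$ to the inhibitory population of an oscillating excitatory–inhibitory network. By averaging at fixed $a/\omega$, they found a threshold amplitude, proportional to $\omega$, above which the resting state is stabilized. Their criterion has no upper limit. However, averaging controls only bounded values of $a/\omega$ and bounded sets of initial states. This leaves open whether a stronger stimulus can bring synchrony back, and at what amplitude.

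In this paper we answer this question for the same network, using the unaveraged equations. As $\omega\to\infty$, suppression from all initial states holds from $a=A_0\omega$ up to a critical amplitude $a_c$. For the sinusoidal current, with time measured in membrane time constants,

$$a_c=\left(\frac{\pi e^2}{8\sqrt2}\,\frac{\Delta_I}{J_{II}}\right)^{1/4}\omega^{7/4}\,[1+o(1)].$$

Only the heterogeneity $\Delta_I$ and the recurrent coupling $J_{II}>0$ of the stimulated population enter. Other charge-balanced waveforms change the numerical factor but not the exponent. To our knowledge, no such upper threshold has been obtained before.

The proofs adapt classical tools: the Ermakov–Lewis transformation [11], the hyperbolic geometry of oscillator populations [12], the conservative dynamics of identical QIF neurons (cf. Ref. [13]), higher-order averaging [14] and the subharmonic Melnikov method [15]. The main task is to make the estimates uniform in the degree of synchrony and in the order of the resonance, both of which are unbounded.

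Section II introduces the model, and Sec. III removes the HF term by an exact change of variables. Section IV proves suppression below the critical amplitude. Section V treats the return of synchrony, and Sec. VI discusses the scope of the results.

## II. THE MODEL

Let $r_{E,I}>0$ be the firing rates and $v_{E,I}$ the mean membrane potentials. We put $y_{E,I}=\pi r_{E,I}$ and $w_{E,I}=v_{E,I}+iy_{E,I}$. With the membrane time constant $\tau$ as the unit of time, the equations of Refs. [5,10] are

$$\dot w_E=w_E^2+\bar\eta_E+i\Delta_E-j_1y_I,\tag{1a}$$

$$\dot w_I=w_I^2+\bar\eta_I+i\Delta_I+j_2y_E-jy_I+af(\omega t).\tag{1b}$$

Here $j_1=J_{IE}/\pi$, $j_2=J_{EI}/\pi$ and $j=J_{II}/\pi$. The couplings and the widths $\Delta_{E,I}$ are fixed positive numbers, and $\bar\eta_{E,I}$ are fixed real numbers.

The waveform $f(\theta)$ is piecewise continuous, $2\pi$-periodic and nonzero, and it is charge balanced: $\langle f\rangle=0$. Let $F$ be the zero-mean periodic solution of $F_{\theta\theta}=f$, and let $\sigma=\langle F_\theta^2\rangle^{1/2}$. For a real zero-mean function $g=\sum g_ne^{in\theta}$ and $h>0$, the Poisson integral and its conjugate are

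$$P_g(\vartheta,h)=\sum_n g_ne^{in\vartheta-|n|h},\qquad Q_g(\vartheta,h)=-i\sum_n\operatorname{sgn}(n)\,g_ne^{in\vartheta-|n|h}.\tag{2}$$

They satisfy

$$\partial_hQ_g=\partial_\vartheta P_g,\qquad h^2|Q_g|\le\frac{2h^2}{e^h-1}\,\|g\|_\infty .\tag{3}$$

Hence $h^2Q_F$ attains a positive maximum, at some $h=h_*$. We define

$$B=\max_{\vartheta,h}h^2Q_F,\qquad C_*=\left(\frac{\pi\Delta_I}{8J_{II}\,\sigma^3B}\right)^{1/4}.\tag{4}$$

For $f=\cos\theta$ we have $\sigma^2=1/2$, $h_*=2$ and $B=4/e^2$, so $C_*\approx1.197\,(\Delta_I/J_{II})^{1/4}$.

We also use the abbreviations

$$A=a/\omega,\qquad\alpha=1/A,\qquad q=a/\omega^2,\qquad\kappa=\tfrac12\sqrt{j_1\sigma A}.$$

Until Sec. V B, both $\alpha$ and $q$ are small. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $a$, $\omega$ or the initial state.

## III. NETWORK DYNAMICS IN A FRAME MOVING WITH THE STIMULUS

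### A. The entrained state

**Lemma 1.** *For small $\alpha$ and $q$, Eqs. (1) have a $2\pi/\omega$-periodic solution $(w_E^*,w_I^*)$, and the equation $\dot w=w^2+\bar\eta_I+af(\omega t)$ has a $2\pi/\omega$-periodic solution $w^0$. Both depend continuously on $a$. Each of $w_I^*$ and $w^0$ has the form*

$$A\,[F_\theta(\omega t)+i\sigma+O(\alpha+q)],\tag{5}$$

*and $w_E^*$ lies in the half-strip*

$$v_E\le-\kappa,\qquad 0\le y_E\le\Delta_E/\kappa .\tag{6}$$

We call $(w_E^*,w_I^*)$ the *entrained state*. Its inhibitory rate is nearly constant and its excitatory rate is small. It corresponds to the stabilized resting state of Ref. [10].

*Proof.* First regard $y_E$ as a given continuous periodic function with values in $[0,1]$. With $w_I=AW(\theta)$ and $\theta=\omega t$, Eq. (1b) becomes

$$W_\theta=f+qN,\qquad N=W^2-\alpha j\operatorname{Im}W+\alpha^2(\bar\eta_I+i\Delta_I+j_2y_E).\tag{7}$$

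Put $W=F_\theta+\phi$ and solve $\phi_\theta-q(N-\langle N\rangle)=0$, $\langle N\rangle=0$ for periodic $\phi\in C^1$. At $\alpha=q=0$ there is the solution $\phi=i\sigma$. The linearization there,

$$\varphi\mapsto\big(\varphi_\theta,\;2\langle(F_\theta+i\sigma)\varphi\rangle\big),$$

is an isomorphism onto the product of the zero-mean continuous functions and $\mathbb C$. The implicit function theorem gives (5), with $W$ a smooth function of $(\alpha,q,\alpha^2y_E)$. In particular, the map $y_E\mapsto y_I$ has Lipschitz constant $O(\alpha)$ in the supremum norm. Setting $j=j_2=\Delta_I=0$ gives $w^0$.

Now insert this $y_I$ into Eq. (1a). Since $j_1y_I\ge2\kappa^2$, the half-strip (6) is forward invariant for large $\kappa$. The difference $D=w_E-w_E^*$ of any two solutions of Eq. (1a), with inputs $y_I$ and $y_I^*$, obeys

$$\dot D=(w_E+w_E^*)D-j_1(y_I-y_I^*),\qquad\operatorname{Im}\dot D=2v_E\operatorname{Im}D+2y_E^*\operatorname{Re}D.\tag{8}$$

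The flow in (6) therefore contracts at a rate of at least $2\kappa$. It has one periodic solution there, which depends on $y_I$ with Lipschitz constant $j_1/2\kappa$. The composite map $y_E\mapsto y_I\mapsto y_E$ is thus a contraction, and its fixed point is the required solution. ∎

### B. Elimination of the high-frequency term

Let $v^\circ+iy^\circ$ be either $w^0$ or $w_I^*$. We introduce a new variable and a new time,

$$z=u+iy=\frac{w_I-v^\circ}{y^\circ},\qquad s=\int_0^ty^\circ\,dt,$$

and denote $d/ds$ by a prime. With $\Omega$ the time average of $y^\circ$, put

$$K=\frac\omega\Omega,\quad\epsilon=\frac j\Omega,\quad\delta=\frac{\Delta_I}{\Omega^2},\quad m(s)=\frac\Omega{y^\circ}-1,\quad d(s)=\delta(1+m)^2.\tag{9}$$

Substitution into Eq. (1b) gives, in the frame of $w^0$,

$$z'=z^2+1-\epsilon(1+m)y+d\,(i+p),\qquad p=j_2y_E/\Delta_I,\tag{10a}$$

and, in the frame of $w_I^*$,

$$z'=z^2+1-\epsilon(1+m)(y-1)-d\,(z-i-p),\qquad p=j_2(y_E-y_E^*)/\Delta_I.\tag{10b}$$

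These equations are exact. The oscillating current survives only as the modulation $m$, which has period $2\pi/K$ and zero mean in $s$.

By (5) and (7), $(\ln y^\circ)_\theta=2q[F_\theta+O(\alpha+q)]$. Also $\Omega=\sigma A[1+O(\alpha+q)]$ and $Ks=\omega t+O(q)$. In either frame, therefore, $\epsilon=O(\alpha)$, $\delta\asymp\alpha^2$, $K\asymp1/q$, and

$$m(s)=\frac{M(Ks)}K,\qquad M=-\frac{2F}\sigma+O(\alpha+q),\tag{11a}$$

$$\Lambda\equiv\frac\epsilon{\delta K^3}=\frac\sigma{8B}\left(\frac a{C_*\omega^{7/4}}\right)^4[1+O(\alpha+q)].\tag{11b}$$

The $n$th zero-mean primitive $m_n$ of $m$ is $O(K^{-n-1})$.

### C. Silencing of the excitatory population

**Lemma 2.** *For small $\alpha$ and $q$, every solution of Eqs. (1) with positive initial rates exists for all $t\ge0$ and satisfies (6) for all large $t$.*

*Proof.* Suppose that $z=u+iy$, with $y>0$, solves $z'=z^2+1+b_1+ib_2$, where $b_1$ is real and $b_2\ge0$. Put $\chi=\arg(z+i)\in(0,\pi)$ and $H=|z-i|^2/y$. Direct differentiation gives

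$$y=1+\chi'+\frac{b_1(y+1)-b_2u}{|z+i|^2},\qquad H'\le(|b_1|+b_2)(H+2).\tag{12}$$

Both of Eqs. (1) have this form in the time $t$. In Eq. (1a), $b_1$ is bounded above, so $\int y_E\,dt$ is finite on bounded time intervals. In Eq. (1b), $b_1-j_2y_E$ is bounded above, so the same holds for $\int y_I\,dt$. The second relation in (12) then keeps both variables in compact subsets of the upper half-plane on such intervals. This proves global existence.

Next apply (12) to Eq. (10a). Since $p\ge0$ and $y(y+1)\le|z+i|^2$, we get $y\ge1+\chi'-O(\alpha)$. Hence $y_I\ge\sigma A/2+\dot\chi$. The variable $V=v_E+j_1\chi$ then satisfies

$$0<V-v_E<\pi j_1,\qquad\dot V\le v_E^2-y_E^2+\bar\eta_E-2\kappa^2.$$

Let $\kappa$ be large. While $V>\kappa$, we have $v_E>0$, so $y_E$ increases and $\frac{d}{dt}(V/y_E)\le-y_E$. This cannot continue forever. While $|V|\le\kappa$, we have $\dot V\le-\kappa^2/2$. Thus eventually $v_E<V\le-\kappa$. From then on $\dot y_E\le\Delta_E-2\kappa y_E$, which gives (6). ∎

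### D. Time and width of a volley

In the frame of $w^0$ we write

$$z=-\cot(x+i\ell)=\frac{-\sin2x+i\sinh2\ell}{\cosh2\ell-\cos2x},\qquad x=s-s_v.\tag{13}$$

Then $|z-i|/|z+i|=e^{-2\ell}$, and we set $\ell=\infty$ at $z=i$. For small $\ell$, Eq. (13) describes a volley of spikes at time $s_v$ (mod $\pi$) with half-width $\ell$. Since $z'=(1+z^2)(1-s_v'+i\ell')$, Eq. (10a) becomes

$$s_v'=\frac\epsilon2(1+m)\sinh2\ell\,(\cosh2\ell-y\sinh2\ell)+\frac d2\,[\sinh2\ell\sin2x-p(1-\cosh2\ell\cos2x)],\tag{14a}$$

$$\ell'=\frac\epsilon2(1+m)\,u\sinh^22\ell+\frac d2\,[1-\cosh2\ell\cos2x+p\sinh2\ell\sin2x].\tag{14b}$$

For $\ell\le1$, the $n$th derivatives of $z$ with respect to $(s_v,\ell)$ are $O(\ell^{-n-1})$.

In units of the stimulus phase, the time and half-width of the volley are $\vartheta=Ks_v$ and $h=K\ell$. For frozen $(s_v,\ell)$ we shall need

$$\int_{-\pi/2}^{\pi/2}z\,dx=i\pi,\qquad-\int_{-\infty}^\infty\frac{m(s_v+x)}{x+i\ell}\,dx=\frac\pi K\,(Q_M+iP_M)(\vartheta,h).\tag{15}$$

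The second formula follows by residues for each Fourier mode. One integration by parts shows that its left side is continuous in $M$ in the supremum norm, so it holds for every continuous zero-mean $M$.

## IV. SUPPRESSION BELOW THE CRITICAL AMPLITUDE

**Theorem 1.** *There is a constant $A_0$ with the following property. For every $c<C_*$ and all sufficiently large $\omega$, if*

$$A_0\,\omega\le a\le c\,\omega^{7/4},$$

*then every solution of Eqs. (1) with positive initial rates converges to the entrained state.*

In this range $\Lambda$ is bounded, $\alpha\le1/A_0$ and $q=O(\omega^{-1/4})$. It is enough to prove the theorem with $A_0$ depending on $c$. The value obtained for $c=C_*/2$ then serves for every $c$, because $a\ge C_*\omega^{7/4}/2$ forces $A\to\infty$.

We first show that narrow volleys must spread, and then that a solution with a wide volley converges.

### A. Spreading of narrow volleys

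Let $\ell_0\le1$ be a small constant. Suppose that a solution has $\ell\le\ell_0$ for all large $s$. By Lemma 2 we may assume $0\le p\le1$, and we treat $p$ as a given function of $s$. In the strip $0<\ell\le\ell_0$, the right sides of Eqs. (14) are $O(\alpha\ell_0+\delta)$, and their Lipschitz constant in $(s_v,\ell)$ is $O(\alpha)$. The implied constants in this subsection do not depend on $\ell_0$.

Let $s_n$ be the successive times at which $x=-\pi/2$ (mod $\pi$). Then $s_{n+1}-s_n=\pi+O(\alpha\ell_0+\delta)$. To integrate Eq. (14b) over this interval, we freeze $(s_v,\ell)$ at $s_n$ and replace the length of the interval by $\pi$. The resulting error is

$$O\big(\alpha(\alpha\ell_0+\delta)\big)=O\big(\delta(\ell_0+\alpha)\big).$$

For the frozen values, consider the function

$$u\,\mathbf 1_{|x|\le\pi/2}+\operatorname{Re}\frac1{x+i\ell}.$$

It is continuous because $u=0$ at $x=\pm\pi/2$. The poles at $x=-i\ell$ cancel, so its derivative has bounded variation on $\mathbb R$, uniformly in $\ell\le1$. Two integrations by parts show that its integral against $m$ is $O(\|m_2\|_\infty)=O(K^{-3})$. With (15) this gives

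$$\int_{-\pi/2}^{\pi/2}(1+m)\,u\,dx=\frac\pi KQ_M(\vartheta,h)+O(K^{-3}).$$

The second term in Eq. (14b) integrates to $\frac{\pi\delta}2[1+O(q+\ell_0)]$. Using $\sinh^22\ell=4h^2K^{-2}[1+O(\ell_0^2)]$ together with (3) and (11), we obtain, uniformly in $\vartheta$ and $h$,

$$\ell(s_{n+1})-\ell(s_n)=\frac{\pi\delta}2\left[1-\left(\frac a{C_*\omega^{7/4}}\right)^4\frac{h^2Q_F(\vartheta,h)}B+O(\ell_0+\alpha+q)\right].\tag{16}$$

This balance is the origin of the exponent $7/4$. The first term is spreading due to heterogeneity. The second is focusing due to the modulated recurrent inhibition, which is most effective when the volley lasts about one stimulus period.

By the definition of $B$, the first two terms in the bracket sum to at least $1-(c/C_*)^4>0$. Choose $\ell_0$, and then $\alpha$ and $q$, so small that the error is less than half of this number. Then $\ell(s_n)\to\infty$, a contradiction. Thus every solution has $\ell>\ell_0$ at arbitrarily late times.

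### B. Convergence to the entrained state

The condition $\ell>\ell_0$ places $z$ in a fixed compact subset of the upper half-plane. On this set the two frames differ by $O(\alpha+q)$, by (5). We now use the frame of $w_I^*$. Every solution then has

$$H\equiv|z-i|^2/y\le H_0$$

at arbitrarily late times, where $H_0$ depends only on $\ell_0$.

Put $U=\ln y+1/y-1$ and $G_0=2u(y-1)/y$. Equation (10b) gives

$$H'=-d\Big(1+\frac1y\Big)H-\epsilon(1+m)G_0+\frac{2d\,pu}y,\qquad U'=G_0-d\,\frac{(y-1)^2}{y^2}.$$

Since $2pu/y\le p^2+H/y$, it follows that

$$(H+\epsilon U)'\le-d\,H+d\,p^2-\epsilon mG_0.\tag{17}$$

To remove the last term, let $G_n$ be the $n$th derivative of $G_0$ along the flow $z'=z^2+1$, and define

$$L=H+\epsilon\,(U+m_1G_0-m_2G_1+m_3G_2).$$

That flow fixes $z=i$, where $G_0$ and $U$ vanish to second order. Hence on the set $H\le2H_0$ we have $|U|+|G_n|\le CH$ and $|\nabla G_n|\le C\sqrt H$ for $n\le3$. In particular, $L=[1+O(\alpha)]H$ there.

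Along $z'=z^2+1$, the derivatives of the three added terms telescope to $\epsilon(mG_0+m_3G_3)$. The first part cancels the last term of (17). The second is $O(\epsilon K^{-4}H)=O(\delta H/K)$, because $\Lambda$ is bounded. The rest of the vector field (10b) is $O(\alpha\sqrt H+\delta|p|)$, so it contributes $O\big(\delta K^{-2}(H+p^2)\big)$ to the derivatives of the added terms. For small $\alpha$ and $q$ we conclude that

$$L'\le-\tfrac12\delta L+2\delta p^2\qquad\text{whenever }H\le2H_0.$$

By Lemmas 1 and 2, $|p|\le C/\kappa$ at late times. A solution that has $H\le H_0$ at such a time therefore never reaches $H=2H_0$, and

$$\limsup|z-i|\le C\limsup|y_E-y_E^*|<\infty.\tag{18}$$

On the other hand, (6) and (8) give

$$\limsup|y_E-y_E^*|\le\frac{\Delta_E}{\kappa^2}\limsup|D|\le\frac{\Delta_E}{\kappa^2}\,\frac{j_1\max y_I^*}{2\kappa}\limsup|y-1|\le\frac C\kappa\limsup|z-i|.\tag{19}$$

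For large $\kappa$, the inequalities (18) and (19) force $z\to i$ and $D\to0$. This proves Theorem 1. ∎

## V. RETURN OF SYNCHRONOUS SPIKING

### A. Stable subharmonic volleys

**Theorem 2.** *Let $C_*<c_1<c_2$. For every sufficiently large $\omega$, the range $c_1\omega^{7/4}<a<c_2\omega^{7/4}$ contains an open interval of amplitudes for which Eqs. (1) have an exponentially stable solution of minimal period $2\pi k/\omega$, with an integer $k\asymp\omega^{1/4}$. On this solution*

$$r_I(t)=\frac\omega\pi\left[\frac{h_*}{(\omega t-\vartheta_0)^2+h_*^2}+o(1)\right]\tag{20}$$

*uniformly for $|\omega t|\le\pi k$, where $\vartheta_0$ does not depend on $\omega$.*

The Lorentzian in (20) has unit area. In the limit, the population thus emits one spike per neuron within a vanishing fraction of the cycle.

Let $a_c(\omega)$ be the infimum of the amplitudes $a\ge A_0\omega$ for which the solutions do not all converge to one $2\pi/\omega$-periodic solution. Theorems 1 and 2 give

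$$\lim_{\omega\to\infty}\frac{a_c(\omega)}{\omega^{7/4}}=C_*.$$

*Proof of Theorem 2.* We work in the frame of $w^0$.

*Choice of the amplitude.* The function $h_*^2Q_F(\cdot,h_*)/B$ is analytic and periodic, with mean $0$ and maximum $1$. Choose $c\in(c_1,c_2)$ such that $(C_*/c)^4$ is not one of its finitely many critical values. Put

$$\lambda=(c/C_*)^4/B,\qquad R=1-\lambda h^2Q_F,\qquad\Pi=\lambda h^2P_F.$$

There is then a point $(\vartheta_0,h_*)$ at which

$$R=0,\qquad R_\vartheta<0,\qquad\Pi_\vartheta+R_h=-2/h_*.\tag{21}$$

The last equality follows from the first and from (3).

The quantity $K+h_*\epsilon=[1+o(1)]\,\omega^2/(\sigma a)$ is continuous in $a$. As $a\omega^{-7/4}$ runs over any fixed neighborhood of $c$, this quantity covers an interval whose length tends to infinity. We can therefore choose $a=[c+o(1)]\omega^{7/4}$ so that $K+h_*\epsilon=2k$ with $k$ an integer. In the time $s$, the duration of $k$ stimulus periods is then

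$$T=2\pi k/K=\pi+\pi h_*\epsilon/K.$$

Define $\mu=\Omega^{-1/2}$ and $\rho=\pi\delta K/2$. The scales are

$$K\asymp\omega^{1/4},\qquad\mu\asymp K^{-3/2},\qquad\epsilon\asymp K^{-3},\qquad\rho\asymp K^{-5}.$$

*The return map.* Write $w_E=\xi_1/\mu+i\mu\xi_2$. Then $p=j_2\mu\xi_2/\Delta_I$, and Eq. (1a) becomes

$$\xi_1'=\mu\,[(1+m)(\xi_1^2-\mu^4\xi_2^2+\mu^2\bar\eta_E)-j_1y],\qquad\xi_2'=\mu(1+m)(2\xi_1\xi_2+\Delta_E).\tag{22}$$

The vector field $\mathcal E(\xi)=(\xi_1^2-j_1,\;2\xi_1\xi_2+\Delta_E)$ vanishes at $\xi^0=\big(-\sqrt{j_1},\,\Delta_E/(2\sqrt{j_1})\big)$. Its Jacobian there has the double eigenvalue $-2\sqrt{j_1}$.

Let $Z=(\vartheta,h)$. We integrate Eqs. (14) and (22) over $-\pi/2\le s\le T-\pi/2$, with $(Z,\xi)$ in a fixed small neighborhood of $(\vartheta_0,h_*,\xi^0)$. In the $C^2$ norm with respect to $(Z,\xi)$, the vector field obeys the following bounds:

- The terms of $Z'$ that do not contain $p$ are $O(\epsilon)$ and are independent of $\xi$.
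- The terms of $Z'$ that contain $p$ are $O(\rho\mu)$.
- The field $\xi'$ is bounded by $C\mu\,[1+K/(1+K^2s^2)]$, whose integral is $O(\mu)$.

By Gronwall's inequality, the flow differs from the identity by $O(\mu)$ in $C^1$, and its $Z$ component by $O(\epsilon)$. We now drop $p$ and freeze the arguments of the vector field. The errors, measured in $C^1$, are $O(\epsilon^2+\rho\mu)=o(\rho)$ in the increment of $Z$ and $O(\mu^2)$ in that of $\xi$.

The frozen integrals over this interval are

$$\int m\,ds=0,\qquad\int z\,ds=i\pi+O(\epsilon/K),\qquad\int mz\,ds=\frac\pi K(Q_M+iP_M)+O(K^{-2}).$$

For the last one, note that $z+1/(x+i\ell)$ is bounded together with its derivative. One integration by parts bounds both its contribution and the tails of the integral (15) by $O(\|m_1\|_\infty)$. The errors are holomorphic in $\vartheta-ih$, so by Cauchy's estimates the same bounds hold in $C^1$.

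Finally, we reset the clock by $T$ and use the $\pi$-periodicity of (13). This subtracts $K(T-\pi)=\pi\epsilon h_*$ from $\vartheta$. By (11), the return map is

$$\begin{aligned}\vartheta_+&=\vartheta+\pi\epsilon\left[\tfrac K4\big(1-e^{-4h/K}\big)-h_*\right]+\rho\,[\Pi(\vartheta,h)+o(1)],\\ h_+&=h+\rho\,[R(\vartheta,h)+o(1)],\\ \xi_+&=\xi+\pi\mu\,[\mathcal E(\xi)+o(1)],\end{aligned}\tag{23}$$

where each $o(1)$ is in $C^1$ with respect to all four variables.

*The fixed point and its stability.* Divide the three increments by $\pi\epsilon$, $\rho$ and $\pi\mu$, respectively. They converge in $C^1$ to $(h-h_*,R,\mathcal E)$, which has a nondegenerate zero at $(\vartheta_0,h_*,\xi^0)$. The map (23) therefore has a fixed point tending to this zero.

Let $\mathcal N$ be the Jacobian at the fixed point minus the identity. Then $\mathcal N/(\pi\mu)\to\operatorname{diag}\big(0,\mathcal E_\xi(\xi^0)\big)$. Two multipliers thus equal $1-2\pi\sqrt{j_1}\,\mu\,[1+o(1)]$ and lie inside the unit circle.

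The complementary invariant plane is a graph over the $Z$ plane with slope $o(1)$. Since $\partial Z_+/\partial\xi=o(\rho)$, the matrix $\mathcal N$ acts on this plane as

$$\begin{pmatrix}\rho\,[\Pi_\vartheta+o(1)]&\pi\epsilon\,[1+o(1)]\\ \rho\,[R_\vartheta+o(1)]&\rho\,[R_h+o(1)]\end{pmatrix}.$$

By (21), its trace is $-[2/h_*+o(1)]\rho$, and its determinant is positive and of order $\epsilon\rho$. Because $\rho^2\ll\epsilon\rho\ll\rho$, the remaining two multipliers are complex conjugate, with squared modulus

$$1+\operatorname{tr}+\det=1-[2/h_*+o(1)]\rho<1.$$

The fixed point is exponentially stable, so it persists on an open interval of amplitudes. Equation (20) follows from (13) and $Ks=\omega t+o(1)$. There is one volley in $k$ stimulus periods, so this period is minimal. ∎

### B. Instability at half the stimulation frequency

We now take $f=\cos\theta$ and follow the entrained state to finite $q$. Consider the Mathieu equation

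$$\psi_{\theta\theta}+q\cos\theta\;\psi=0.\tag{24}$$

We use the following standard facts [16]; the conventional Mathieu parameters are $0$ and $2q$. The first stability interval is $0<q<q_1\approx0.454$. On it the multipliers are $e^{\pm i\pi\beta}$, where $\beta(q)$ increases continuously from $0$ to $1$. We define $q_{\rm PD}\approx0.32$ by $\beta(q_{\rm PD})=1/2$.

At $\alpha=0$, Eq. (7) has the periodic solution $W=-\psi_\theta/(q\psi)$, where $\psi$ is the Floquet solution for which $\operatorname{Im}W>0$. It satisfies $q\langle\operatorname{Im}W\rangle=\beta/2$. It is nondegenerate, because the solution $\psi^{-2}$ of the linearized equation is not periodic.

Fix $\bar q\in(q_{\rm PD},q_1)$. The proof of Lemma 1 then continues the entrained state to $0<q\le\bar q$ for all small $\alpha$, with $\kappa$ a suitable multiple of $\sqrt A$. Throughout this range, $y_I^*\asymp A$ and $K=(2/\beta)[1+O(\alpha)]$.

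**Theorem 3.** *Let $f=\cos\theta$.*

*(a) For every $\gamma>0$ there is $A_1$ such that the entrained state is exponentially stable whenever $A_1\omega\le a\le(q_{\rm PD}-\gamma)\omega^2$.*

*(b) For every sufficiently large $\omega$, there is an amplitude $a=[q_{\rm PD}+o(1)]\,\omega^2$ at which the entrained state has a real Floquet multiplier less than $-1$.*

*Proof.* Linearizing Eq. (10b) in $\zeta=z-i$ gives

$$\zeta'=2i\zeta-\epsilon(1+m)\operatorname{Im}\zeta-d\,\zeta+d\,p.\tag{25}$$

(a) Without the terms containing $d$, Eq. (25) preserves area and is an $O(\epsilon)$ perturbation of a rotation. The rotation angle per stimulus period is $4\pi/K$, which stays below $\pi$ by a margin depending on $\gamma$. Take the least number of periods for which the total angle is at least $\pi/4$. For small $\epsilon$, the corresponding matrix has determinant $1$, bounded norm, and trace in a compact subset of $(-2,2)$. Its powers, and hence the undamped propagator, are uniformly bounded.

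Suppose that the full linearized system has a multiplier of modulus at least $1$. Then it has a nonzero real solution that is bounded for $t\le0$. The damping in (25) is scalar, so variation of constants on this half-line gives $\sup|\zeta|\le C\sup|p|$. The linearization of (8) gives, as in (19), $\sup|D|\le C\kappa\sup|\zeta|$ and $\sup|p|\le(C/\kappa)\sup|\zeta|$. For large $\kappa$ the solution must vanish, a contradiction.

(b) By continuity we can choose $q=q_{\rm PD}+o(1)$ so that $K=4+\epsilon$. Put $\zeta=e^{iKs/2}\varphi$. Without the terms containing $d$, Eq. (25) becomes

$$\varphi'=\frac{i\epsilon}2\left[m\varphi-(1+m)e^{-iKs}\,\overline\varphi\right].$$

The omitted terms have coefficients $O(\epsilon^2)$. In the variables of (22), the linearized excitatory equations have coefficients $O(\mu)$. Here we use that $\xi^*$ is bounded, which follows from (6) and from Eq. (1a) at a minimum of $v_E^*$.

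The monodromy matrix therefore tends to $\operatorname{diag}(-I,I)$. The invariant plane of the multipliers near $-1$ is a graph over the $\zeta$ plane with slope $o(1)$. On it, one stimulus period acts as

$$\zeta\mapsto-\left(\zeta-\frac{i\epsilon}2\,\hat m\,\overline\zeta\right)+O(\epsilon^2|\zeta|),\qquad\hat m=\int_0^{2\pi/K}m\,e^{-iKs}\,ds.$$

If $\hat m$ has a nonzero limit, these two multipliers are real and equal $-1\pm\epsilon|\hat m|/2+O(\epsilon^2)$, which proves (b).

In the limit $\alpha\to0$, constancy of the Wronskian shows that $1+m$ is a positive multiple of $Y=|\psi|^2$. The function $Y$ is even and $2\pi$-periodic. By Eq. (24), $g=Y_\theta$ satisfies

$$-g_{\theta\theta}-4q\cos\theta\;g=-2q\sin\theta\;Y<0\quad\text{on }(0,\pi),\qquad g(0)=g(\pi)=0.$$

For any $\phi=\sum\phi_n\sin n\theta$ with square-integrable derivative,

$$\int_0^\pi\phi^2\cos\theta\,d\theta=\frac\pi2\sum_n\phi_n\phi_{n+1}\le\frac12\int_0^\pi\phi_\theta^2\,d\theta .$$

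Multiply the equation for $g$ by its positive part and integrate. Since $q<1/2$, the last inequality shows that this positive part vanishes. The equation also excludes $g\equiv0$. The limiting $m$ is therefore even, nonconstant, and nonincreasing on the first half of its period. Hence $\int m\cos Ks\,ds>0$ in the limit. ∎

## VI. DISCUSSION

We have shown that, at high frequency, the amplitudes that suppress oscillations from all initial states include a window with a sharp upper edge. Three scales appear for sinusoidal stimulation. Suppression is established at amplitudes of order $\omega$, in agreement with Ref. [10]. Stable synchronous volleys first appear at $C_*\omega^{7/4}$, where they coexist with the stable entrained state. The entrained state itself first loses stability near $0.32\,\omega^2$, with a coefficient independent of all network parameters. Linear stability analysis therefore overestimates the window by a factor of order $\omega^{1/4}$.

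The return of synchrony is a collective effect. The period map of an isolated QIF neuron is a Möbius transformation and has no attracting subharmonic orbit. Moreover, if $J_{II}=0$ then $\epsilon=\Lambda=0$, and the proof of Theorem 1 gives suppression for all $A_0\omega\le a\le q_0\omega^2$ with some $q_0>0$.

The returning rhythm differs from the original excitatory–inhibitory oscillation. Its frequency is of order $\omega^{3/4}$, and the excitatory population stays nearly silent by Lemma 2. A measure based on $r_E$ alone, such as the one mapped in Ref. [10], would hardly register it.

The results have several limitations. They concern the mean-field equations, and we have not simulated finite networks. The constant $A_0$ is not optimized. Theorem 2 provides intervals of amplitudes near resonances; it does not estimate their widths or assert failure at every $a>a_c$. Finally, the theorems are asymptotic in $\omega$. The two upper scales take their asymptotic order only when $\omega\tau J_{II}/\Delta_I$ exceeds about $200$, with $\omega$ in physical units. For the parameters of Ref. [10] at 130 Hz this number is about $11$, so our formulas make no quantitative prediction there. They point instead to inhibitory populations whose heterogeneity is small compared with their recurrent coupling.
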